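# Swing Dynamics as Online Primal-Dual Algorithm: The Optimal Competitive Ratio for Loads with Quadratic Memory on Stiff Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local frequency is known to steer memoryless loads to the optimal steady state after a step disturbance. We ask whether it is still a sufficient signal when disturbances vary arbitrarily and disutility depends on history, as it does for storage, thermal loads and units with ramping costs. The setting is a linearized lossless network with positive damping and finite-energy disturbances. For each load whose memory enters its disutility quadratically we define a number $\gamma$, the value of advance notice, and construct a control law driven by local frequency alone. The total cost is at most the largest $\gamma$ times that of a clairvoyant central dispatcher, up to an explicit network term. This term is zero on a single bus and vanishes as the lines become stiff. The factor does not depend on the topology or the number of loads. No causal controller, even a centralized one with full information, has a better worst-case factor. For general convex disutilities we prove that every load-by-load guarantee of centralized control is inherited by frequency-based control, up to the same network term and an arbitrarily small error. For first-order devices the optimal laws are washout, low-pass and lead-lag droop with explicit gains.

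## I. Introduction

Frequency can be measured at every outlet of a power network, and it has long been proposed as a signal for coordinating loads [1]. Zhao, Topcu and Low [2], [3] gave this proposal an exact form. If every load equates its marginal disutility with the local frequency deviation, the swing dynamics carry the network to the allocation of least total disutility. For that problem, communication has nothing to add.

The result has been extended to frequency restoration and line limits [4], to passive generation and load dynamics [5], to on-off loads [6], and to real-time pricing [7]. In these works optimality is a property of the equilibrium reached under a constant disturbance, and cost is a function of instantaneous power. Actual imbalances never settle, and actual costs have memory. A battery must restore its charge, a building accumulates discomfort, and a generator pays for ramping. Such devices have been coordinated through local filters acting on a broadcast signal [8]. In general, even a central operator cannot schedule them optimally without knowing the future [9], [10].

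A natural measure of performance is therefore the competitive ratio, the worst-case quotient of the cost of a controller and that of a clairvoyant dispatcher. Goel and Hassibi [11] and Sabag, Lale and Hassibi [12] found the optimal ratio for a given linear-quadratic system. Their controllers are centralized and use the whole model. Decentralized competitive algorithms are known for networked online optimization [13], [14], where agents exchange messages. To our knowledge it was not known what ratio can be achieved with no messages at all.

In this paper we determine that ratio for loads with quadratic memory, on linearized lossless networks in the limit of stiff lines, and show that communication cannot improve it in the worst case. It is the largest of the numbers $\gamma_l$, where $\gamma_l$ compares what load $l$ could earn from a price signal with and without advance notice. For lines of any stiffness the upper bound holds with an explicit additional term. Memoryless loads have $\gamma_l=1$, so the law of [2] is optimal along the entire trajectory, up to that term. We also show that, for arbitrary convex disutilities, guarantees stated load by load reduce to an inequality about a single load facing a price.

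Several tools are borrowed. Certifying an online algorithm by a dual solution built in real time is the online primal-dual method [15]. Here the network itself builds the dual solution, and its passivity is used as in [5]. The reduction of a competitive ratio to a causal approximation problem appears in [12], with Nehari's theorem. We apply it to one load at a time, with Arveson's distance formula [16]. The number $\gamma$ is a form of the angle between past and future of Helson and Szegő [17].

Section II sets up the dynamic problem. Section III states the results and discusses them, and Section IV proves the main ones. Section V computes the optimal laws for three devices. Section VI concludes, and two remaining proofs are in the appendix.

## II. Problem formulation

Let $\mathcal H=L^2[0,\infty)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $[f]_T$ for the signal equal to $f$ on $[0,T]$ and to zero afterwards, and $\mathcal H_t$ for the signals that vanish on $[0,t]$. A map $Y$ is *causal* if $[Y(f)]_T$ depends only on $[f]_T$, for every $T$. The conjugate of a functional $J$ is $J^*(\lambda)=\sup_d\{\langle\lambda,d\rangle-J(d)\}$. It is the profit that a load with disutility $J$ could earn from a price signal $\lambda$ known in advance.

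### A. Transmission network model

We use the model of [2]. The network is a connected graph with $N$ buses and incidence matrix $C$. Bus $j$ has inertia $M_j>0$, damping $D_j>0$ and a finite set $\mathcal L(j)$ of controllable loads. Line $e$ has stiffness $B_e>0$. With $M,D,B$ the corresponding diagonal matrices, the deviations $\omega$ of frequency and $P$ of branch flow satisfy

$$M\dot\omega=p-Sd-D\omega-CP,\qquad \dot P=BC^T\omega,\qquad \omega(0)=0,\quad P(0)=0. \tag{1}$$

Here $p\in\mathcal H^N$ is an arbitrary disturbance, $d_l$ is the deviation of load $l$, and $(Sd)_j=\sum_{l\in\mathcal L(j)}d_l$. We write the solution as $\omega=G(p-Sd)$ and put $\|\omega\|_D^2=\sum_jD_j\|\omega_j\|^2$. The *stiff limit* replaces $B$ by $\sigma B$ and lets $\sigma\to\infty$.

### B. Dynamic optimal load control

The disutility $J_l(d_l)$ of a load depends on its whole trajectory. The following condition is in force throughout.

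**C0:** Each $J_l:\mathcal H\to[0,\infty]$ is convex and lower semicontinuous, $J_l(0)=0$, and $J_l(d)\ge\|d\|^2/(2\alpha_l)$ for some $\alpha_l>0$.

A *schedule* $(d,\hat d)$ consists of trajectories in $\mathcal H$ for the controllable loads and for the frequency-sensitive loads. The dynamic version of the optimal load control problem is

**Dynamic OLC**

$$\min_{d,\hat d}\quad F(d,\hat d):=\sum_lJ_l(d_l)+\sum_j\frac{\|\hat d_j\|^2}{2D_j} \tag{2}$$

$$\text{subject to}\quad \sum_ld_l(t)+\sum_j\hat d_j(t)=\sum_jp_j(t)\quad\text{for almost all }t. \tag{3}$$

The minimum is attained, by C0, and we denote it by $\mathrm{OPT}(p)$. It is computed with full knowledge of the future. A controller acting on (1) incurs the cost $\mathrm{ALG}(p)=F(d,D\omega)$.

A *centralized controller* is any causal map $p\mapsto d$. It may be nonlinear and may depend on all system data, so it can reconstruct every state. A *frequency-based controller* has the form $d_l=Y_l(\omega_j)$ for $l\in\mathcal L(j)$, with each $Y_l$ causal.

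Constraint (3) lets power move between buses instantly, which (1) does not allow. To account for this we attach to any schedule the *network term*

$$E(d^\circ,\hat d^\circ)=\frac12\sum_j\Big(4D_j+\sum_{l\in\mathcal L(j)}\alpha_l\Big)\|\omega^\circ_j\|^2,\qquad \omega^\circ=G(p-Sd^\circ-\hat d^\circ). \tag{4}$$

It measures the frequency swings that the schedule itself would excite, and it does not depend on the controller. If the schedule satisfies (3), then $E=0$ on a single bus, and $E\to0$ in the stiff limit (Lemma 1).

### C. Loads with quadratic memory

A *quadratic disutility* is given by a Hilbert space $\mathcal Q$ continuously embedded in $\mathcal H$. It equals $Q(d)=\frac12\|d\|_{\mathcal Q}^2$ on $\mathcal Q$ and $\infty$ elsewhere. It need not be time-invariant or of finite order. Put

$$Q_t^*(\lambda)=\sup_{d\in\mathcal H_t}\{\langle\lambda,d\rangle-Q(d)\}.$$

For a price $\lambda\in\mathcal H_t$, this is the profit of a load that learns all of $\lambda$ at time $t$ but has made no preparation. A load warned at time zero earns $Q^*(\lambda)$.

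**Definition 1.** For $\delta\ge0$, the *value of advance notice* $\gamma(Q,\delta)$ is the least $\gamma\ge1$ such that

$$Q^*(\lambda)+\frac\delta2\|\lambda\|^2\le\gamma\Big(Q_t^*(\lambda)+\frac\delta2\|\lambda\|^2\Big)\qquad\text{for all }t\ge0,\ \lambda\in\mathcal H_t. \tag{5}$$

The parameter $\delta$ is a share of the bus damping that is counted together with the load.

We also allow instantaneous costs $R(d)=\int_0^\infty c(t,d(t))\,dt$. Here $c$ is measurable with values in $[0,\infty]$, each $c(t,\cdot)$ is convex and lower semicontinuous, and $c(t,0)=0$. This includes power limits and periods of unavailability.

**C1:** Each $J_l=R_l+Q_l$, and there are shares $\delta_l\ge0$ with $\sum_{l\in\mathcal L(j)}\delta_l\le D_j$. Each load satisfies one of the following:

- (a) $\delta_l=0$, and $Q_l(d)\le\|d\|^2/(2\beta_l)$ on $\mathcal H$ for some $\beta_l>0$;
- (b) $\delta_l>0$ and $R_l=0$.

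In both cases $\gamma_l:=\gamma(Q_l,\delta_l)$ is finite. A load is *memoryless* if it is of type (a) and $Q_l$ is a multiple of $\|d\|^2$. Then $\gamma_l=1$. The strongly convex loads of [2] are memoryless when their disutility is least at zero deviation.

## III. Load control and swing dynamics as online algorithm

### A. Key results

**Theorem 1.** Under C1, each load has a causal Lipschitz law $Y_l$, determined by $(R_l,Q_l,\delta_l)$ alone, with the following property. On every network and for every $p\in\mathcal H^N$, the system (1) with $d_l=Y_l(\omega_j)$ has a unique solution, and every schedule $(d^\circ,\hat d^\circ)$ satisfies

$$\sqrt{\mathrm{ALG}(p)}\le\sqrt{\gamma\,F(d^\circ,\hat d^\circ)}+2\sqrt{E(d^\circ,\hat d^\circ)},\qquad \gamma=\max_l\gamma_l. \tag{6}$$

In particular $\mathrm{ALG}(p)\le\gamma\,\mathrm{OPT}(p)$ on a single bus, and on every network $\limsup\mathrm{ALG}(p)\le\gamma\,\mathrm{OPT}(p)$ in the stiff limit.

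The factor is sharp for each quadratic disutility, and remains so if communication is unrestricted.

**Theorem 2.** Let $(Q,\delta)$ be as in C1 and let $0<\gamma'<\gamma(Q,\delta)$. There are a single-bus system with $D\ge\delta$, carrying the load $Q$ and one memoryless load, and a disturbance $p$, such that every centralized controller has $\mathrm{ALG}>\gamma'\,\mathrm{OPT}$ for at least one of $p$ and $-p$.

Define the *competitive ratio* of a control scheme on a class of systems as the least $r$ such that $\limsup\mathrm{ALG}(p)\le r\,\mathrm{OPT}(p)$ in the stiff limit, for every system in the class and every $p$. The two theorems give the following.

**Corollary 1.** Let $\mathcal C$ be any nonempty set of pairs $(Q,\delta)$ allowed by C1. Consider all systems satisfying C1 in which every load is memoryless or has $(Q_l,\delta_l)\in\mathcal C$. On this class, the best competitive ratio of centralized control and the best competitive ratio of frequency-based control both equal $\sup_{\mathcal C}\gamma(Q,\delta)$.

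Behind Theorem 1 is a principle that needs no quadratic structure. A *derating* of load $l$ is a pair $(\tilde J_l,\eta_l)$ with $\tilde J_l\ge J_l$, $\tilde J_l(0)=0$ and $\eta_l\ge0$. Let $\tilde F$ be the objective (2) with $J_l$ replaced by $\tilde J_l$ and $D_j$ replaced by $\tilde D_j=D_j-\sum_{l\in\mathcal L(j)}\eta_l$. A *load-by-load guarantee* says that a controller does as well as a clairvoyant dispatcher who must work with the derated system. Such guarantees are governed by the *price inequality*

$$\langle\lambda,Y_l(\lambda)\rangle-J_l(Y_l(\lambda))\ \ge\ \tilde J_l^*(\lambda)-\frac{\eta_l}2\|\lambda\|^2\qquad\text{for all }\lambda\in\mathcal H. \tag{7}$$

**Theorem 3.** Assume only C0.

1) Suppose that all $\tilde D_j>0$ and that each load has a causal Lipschitz law satisfying (7). Then on every network and for every $p\in\mathcal H^N$ the closed loop has a unique solution, and every schedule satisfies

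$$\sqrt{\mathrm{ALG}(p)}\le\sqrt{\tilde F(d^\circ,\hat d^\circ)}+2\sqrt{E(d^\circ,\hat d^\circ)}. \tag{8}$$

If the laws are causal but not Lipschitz, let them read the frequency with a delay $\tau>0$. Then (8) holds for $\limsup_{\tau\to0}\mathrm{ALG}(p)$.

2) Conversely, place load $l$ alone on a single bus of fixed inertia. Suppose that for arbitrarily large $D$ some centralized controller achieves $\mathrm{ALG}(p)\le\tilde F(d^\circ,\hat d^\circ)$ for all $p$ and all schedules satisfying (3). Then some causal law satisfies (7).

### B. Implications

1) *Communication does not improve the worst case.* The laws in Theorem 1 use no forecast, no network model and no knowledge of other loads. A load of type (b) needs one fixed number, $\delta_l$. A central controller may do better on a particular system, but not on any class in Corollary 1.

2) *Frequency is an online dual solution.* In [2] frequency converges to a Lagrange multiplier. Here its whole trajectory acts as a price, and (7) says that each load earns at this price what its derated copy could earn with foresight, less $\eta_l\|\lambda\|^2/2$.

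3) *Memoryless loads.* For these loads the law in Theorem 1 is the marginal disutility law of [2], and $\gamma=1$. It is therefore optimal, up to the network term, for every finite-energy disturbance.

4) *Lines of any stiffness.* The schedule in (6) need not satisfy (3). Let $d^\circ$ be any clairvoyant control of the actual network and take $\hat d^\circ=0$, so that $\omega^\circ$ is the frequency it produces. Then $\mathrm{ALG}(p)\le(\gamma+4)\big(\sum_lJ_l(d_l^\circ)+E\big)$. In this comparison the clairvoyant may exploit inertia, and pays for frequency deviations with the weights in (4).

5) *Hard limits.* Theorem 3 covers hard limits on energy and ramping. For such loads it reduces the network problem to (7). We do not determine which deratings they admit.

## IV. Competitive analysis

We first record what is needed about the network.

**Lemma 1.** Let $q\in\mathcal H^N$ and $\omega=Gq$.

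1) $\|[\omega]_T\|_D^2\le\langle[\omega]_T,q\rangle$ for all $T\le\infty$.
2) The maps $q\mapsto\omega$ and $q\mapsto\dot\omega$ are causal and bounded on $\mathcal H^N$.
3) If $\sum_jq_j=0$, then $\|\omega\|\to0$ in the stiff limit.

*Proof:* The energy $\frac12\omega^TM\omega+\frac12P^TB^{-1}P$ is nonnegative, starts at zero, and has derivative $\omega^Tq-\omega^TD\omega$. This gives 1).

Let $L=CBC^T$. The transfer matrix $\hat G_\sigma(s)=(sM+D+\sigma L/s)^{-1}$ is rational and strictly proper, and its norm is at most $1/\min_jD_j$ on the closed right half plane. Hence $s\hat G_\sigma(s)$ is bounded there too, which gives 2).

If the entries of a vector $z$ sum to zero, then $z=L\phi$ for some $\phi$, because the graph is connected. For $s=\mathbf i\Omega\ne0$,

$$\hat G_\sigma(s)z=\frac s\sigma\big[I-\hat G_\sigma(s)(sM+D)\big]\phi\ \to\ 0 .$$

Plancherel's theorem and dominated convergence give 3). ∎

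*Proof of Theorem 3, part 1):* We treat both cases together. Let $\tau\ge0$, let $\lambda(t)=\omega(t-\tau)$ with $\lambda=0$ before time $\tau$, and let $d_l=Y_l(\lambda_j)$. By causality the laws are defined on locally square integrable signals.

If $\tau>0$, the solution is determined successively on intervals of length $\tau$. If $\tau=0$, the map $\omega\mapsto G(p-SY(\omega))$ is a contraction on successive intervals of a fixed small length, because $Y$ is causal and Lipschitz and $G$ has a locally bounded kernel. In both cases there is a unique solution on $[0,\infty)$.

We next show that it has finite energy. Apply (7) to $[\lambda_j]_T$. Causality, C0 and $\tilde J_l^*\ge0$ give

$$\langle[\lambda_j]_T,d_l\rangle\ge\frac{\|[d_l]_T\|^2}{2\alpha_l}-\frac{\eta_l}2\|[\omega_j]_T\|^2 .$$

Combining this with Lemma 1 and $\tilde D_j>0$,

$$\frac12\|[\omega]_T\|_D^2+\sum_l\frac{\|[d_l]_T\|^2}{2\alpha_l}\le\|[\omega]_T\|\,\|p\|+\|[\lambda-\omega]_T\|\,\|[Sd]_T\| .$$

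By Lemma 1 there is a constant $K$ with $\|[\lambda-\omega]_T\|\le\tau\|[\dot\omega]_T\|\le\tau K\|[p-Sd]_T\|$. For small $\tau$ it follows that $\|[\omega]_T\|$ and $\|[d_l]_T\|$ are bounded independently of $T$ and $\tau$. Thus these signals lie in $\mathcal H$, and $\|\lambda-\omega\|=O(\tau)$.

Now fix a schedule with $\tilde F:=\tilde F(d^\circ,\hat d^\circ)<\infty$. By (7) and the definition of the conjugate,

$$J_l(d_l)\le\tilde J_l(d_l^\circ)+\langle\omega_j,d_l-d_l^\circ\rangle+\frac{\eta_l}2\|\omega_j\|^2+O(\tau). \tag{9}$$

With $\omega^\circ$ as in (4), we have $\omega-\omega^\circ=G(Sd^\circ+\hat d^\circ-Sd)$. Apply Lemma 1 to this signal and use $\|\omega-\omega^\circ\|_D^2\ge\|\omega\|_D^2-2\langle\omega^\circ,D\omega\rangle$. This gives

$$\langle\omega,Sd-Sd^\circ\rangle\le\langle\omega,\hat d^\circ\rangle-\|\omega\|_D^2+\langle\omega^\circ,Sd+2D\omega\rangle-\langle\omega^\circ,Sd^\circ+\hat d^\circ\rangle . \tag{10}$$

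Sum (9) over the loads, add $\frac12\|\omega\|_D^2$, and insert (10). Since

$$\langle\omega_j,\hat d_j^\circ\rangle-\frac{\tilde D_j}2\|\omega_j\|^2\le\frac{\|\hat d_j^\circ\|^2}{2\tilde D_j},$$

we obtain

$$\mathrm{ALG}\le\tilde F+\langle\omega^\circ,Sd+2D\omega\rangle-\langle\omega^\circ,Sd^\circ+\hat d^\circ\rangle+O(\tau). \tag{11}$$

By C0 and the Cauchy–Schwarz inequality, the two inner products are at most $2\sqrt{E\cdot\mathrm{ALG}}$ and $2\sqrt{E\tilde F}$ in absolute value. Hence

$$\mathrm{ALG}-\tilde F\le2\sqrt E\,\big(\sqrt{\mathrm{ALG}}+\sqrt{\tilde F}\big)+O(\tau).$$

Setting $\tau=0$, or letting $\tau\to0$, and factoring the left side gives (8). ∎

To prove Theorem 1 we must construct laws that satisfy (7). We use the following result.

**Arveson's distance formula** [16]. Let $\mathcal N$ be a family of closed subspaces of a Hilbert space, totally ordered by inclusion. Let $\mathcal A$ be the set of bounded operators that leave every member of $\mathcal N$ invariant. Then every bounded operator $X$ satisfies

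$$\min_{X'\in\mathcal A}\|X-X'\|=\sup_{V\in\mathcal N}\|(I-\Pi_V)X\Pi_V\|,$$

where $\Pi_V$ is the orthogonal projection onto $V$.

The minimum is attained because $\mathcal A$ is weakly closed. The formula for real spaces follows by complexifying and taking real parts.

**Lemma 2.** Let $(Q,\delta)$ be as in C1 and $\gamma=\gamma(Q,\delta)$. There is a bounded linear causal map $Y:\mathcal H\to\mathcal Q$ such that

$$\langle\lambda,Y\lambda\rangle-Q(Y\lambda)\ge\frac1\gamma Q^*(\lambda)-\Big(1-\frac1\gamma\Big)\frac\delta2\|\lambda\|^2\qquad\text{for all }\lambda\in\mathcal H. \tag{12}$$

No causal map, linear or not, satisfies (12) with a constant in $[1,\gamma)$ in place of $\gamma$.

*Proof:* Define $A:\mathcal H\to\mathcal Q$ by $\langle A\lambda,d\rangle_{\mathcal Q}=\langle\lambda,d\rangle$ for all $d\in\mathcal Q$. Thus $A\lambda$ is the clairvoyant response to $\lambda$. Completing the square,

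$$\langle\lambda,d\rangle-Q(d)=\tfrac12\|A\lambda\|_{\mathcal Q}^2-\tfrac12\|d-A\lambda\|_{\mathcal Q}^2 . \tag{13}$$

Let $\Pi_t$ be the orthogonal projection of $\mathcal Q$ onto its closed subspace $\mathcal Q_t=\mathcal Q\cap\mathcal H_t$. Then $Q^*(\lambda)=\frac12\|A\lambda\|^2_{\mathcal Q}$ and $Q_t^*(\lambda)=\frac12\|\Pi_tA\lambda\|_{\mathcal Q}^2$.

Let $\mathcal K$ be the space $\mathcal H$ with the norm given by $\|\lambda\|_{\mathcal K}^2=\|A\lambda\|_{\mathcal Q}^2+\delta\|\lambda\|^2$. This norm is equivalent to the original one, since either $\delta>0$ or $Q^*(\lambda)\ge\beta\|\lambda\|^2/2$. Condition (5) says exactly that

$$\|(I-\Pi_t)A\lambda\|_{\mathcal Q}^2\le(1-1/\gamma)\|\lambda\|_{\mathcal K}^2\qquad\text{for all }t\ge0,\ \lambda\in\mathcal H_t .$$

Apply Arveson's formula on $\mathcal K\oplus\mathcal Q$, with the subspaces $\mathcal H_t\oplus\mathcal Q_t$ and the operator $X(\lambda,d)=(0,A\lambda)$. We obtain $X'$ that leaves these subspaces invariant and has $\|X-X'\|^2\le1-1/\gamma$. Let $Y\lambda$ be the second component of $X'(\lambda,0)$. Then $Y$ is linear and maps $\mathcal H_t$ into $\mathcal Q_t$, so it is causal. Moreover

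$$\|Y\lambda-A\lambda\|_{\mathcal Q}^2\le(1-1/\gamma)\big(\|A\lambda\|_{\mathcal Q}^2+\delta\|\lambda\|^2\big). \tag{14}$$

By (13), this is (12).

Finally, let a causal map satisfy (12) with some constant. Taking $\lambda=0$ shows that it maps $0$ to $0$, and so it maps $\mathcal H_t$ into $\mathcal H_t$. For $\lambda\in\mathcal H_t$ the left side of (12) is then at most $Q_t^*(\lambda)$. This gives (5) with the same constant. ∎

The next lemma adds instantaneous costs at no loss.

**Lemma 3.** Under C1, each load has a causal Lipschitz law satisfying (7) with

$$\tilde J_l=R_l+\gamma_lQ_l,\qquad \eta_l=(1-1/\gamma_l)\,\delta_l .$$

*Proof:* We drop the index $l$. Since $(\gamma Q)^*=Q^*/\gamma$, type (b) is covered by Lemma 2.

For type (a), let $Y$ be the map of Lemma 2. By (12), $\langle\mu,Y\mu\rangle\ge\beta\|\mu\|^2/(2\gamma)$. Hence $Y$ has a bounded inverse $Z$ on $\mathcal H$, and $\langle Zd,d\rangle\ge m\|d\|^2$ for some $m>0$. If $[Y\mu]_T=0$, then $\langle[\mu]_T,Y[\mu]_T\rangle=0$, so $[\mu]_T=0$. Thus $Z$ is causal.

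Define the response $d$ to the signal $\lambda$ by

$$\lambda\in Zd+\partial R(d). \tag{15}$$

The sum of a bounded coercive linear operator and the subdifferential of a proper lower semicontinuous convex functional is surjective and strongly monotone [18]. So (15) has exactly one solution.

Let $d,d'$ be the responses to $\lambda,\lambda'$, and put $n=\lambda-Zd$ and $n'=\lambda'-Zd'$. Exchanging $d$ and $d'$ on $[0,T]$ leaves $R(d)+R(d')$ unchanged. Adding the two subgradient inequalities for this exchange gives $\langle n-n',[d-d']_T\rangle\ge0$. As $Z$ is causal, it follows that

$$\langle[\lambda-\lambda']_T,[d-d']_T\rangle\ge m\|[d-d']_T\|^2 .$$

The law is therefore causal and Lipschitz. Finally, with $\mu=Zd$,

$$\langle\lambda,d\rangle-J(d)=R^*(n)+\langle\mu,Y\mu\rangle-Q(Y\mu)\ge R^*(n)+(\gamma Q)^*(\mu)\ge(R+\gamma Q)^*(\lambda),$$

which is (7). ∎

For a memoryless load, (14) forces $Y=A$. Then (15) reads $\lambda\in\partial J(d)$, which is the law of [2].

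*Proof of Theorem 1:* The deratings of Lemma 3 satisfy $\tilde J_l\le\gamma J_l$ and $\tilde D_j\ge D_j/\gamma$. Hence $\tilde F\le\gamma F$, and (6) follows from (8). For the last assertion take an optimal schedule. It does not depend on $B$, and the entries of $p-Sd^\circ-\hat d^\circ$ sum to zero, so Lemma 1 applies. ∎

The lower bound uses a load that is cheap until the disturbance begins and unavailable afterwards. The clairvoyant trades with it in order to prepare. A causal controller cannot tell in which direction to prepare. Availability windows were used in [10] to show that causal dispatch of storage can fail.

*Proof of Theorem 2:* Take $D=\delta$ if $\delta>0$, and otherwise take $D>0$ small. By Definition 1 there are $t$ and a nonzero $\lambda\in\mathcal H_t$ with

$$V:=Q^*(\lambda)+\frac D2\|\lambda\|^2>\gamma'\Big(Q_t^*(\lambda)+\frac D2\|\lambda\|^2\Big).$$

Both sides are continuous in $\lambda$, so we may take $\lambda$ smooth with compact support in $(t,\infty)$. Choose $M>0$ so small that $V>\gamma'W$, where

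$$W:=Q_t^*(\lambda)+\frac{\|D\lambda-M\dot\lambda\|^2}{2D}.$$

The second load has disutility $\|d_0\|^2/(2\alpha_0)$ and must satisfy $d_0=0$ after time $t$. It is memoryless. With $A$ as in Lemma 2, let

$$p=D\lambda+A\lambda-[A\lambda]_t\in\mathcal H_t .$$

Then $\langle\lambda,p\rangle=2V$. The schedule $d=A\lambda$, $d_0=-[A\lambda]_t$, $\hat d=D\lambda$ satisfies (3), and therefore

$$\mathrm{OPT}(\pm p)\le V+\frac{\|[A\lambda]_t\|^2}{2\alpha_0}. \tag{16}$$

Run any centralized controller on $p$ and on $-p$. We may assume that both costs are finite. Let $d,d_0,\omega$ be half the differences between the two runs. By causality $d$ and $d_0$ vanish on $[0,t]$, so $d_0$ vanishes identically. Thus

$$M\dot\omega+D\omega+d=p,\qquad d\in\mathcal Q_t .$$

The costs are convex and even, so the average cost of the two runs is at least $U:=Q(d)+\frac D2\|\omega\|^2$. Integration by parts and the Cauchy–Schwarz inequality give

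$$2V=\langle\Pi_tA\lambda,d\rangle_{\mathcal Q}+\langle D\lambda-M\dot\lambda,\omega\rangle\le2\sqrt{WU}.$$

One of the two runs therefore costs at least $V^2/W$, which exceeds $\gamma'V$. This bound does not depend on $\alpha_0$ or on the controller. By (16) the theorem follows for large $\alpha_0$. ∎

**Remark 1.** The time-varying second load is needed only to state sharpness as a plain ratio. By Theorem 3, part 2), and the last assertion of Lemma 2, no centralized controller can lower the constant $\gamma$ in the derating $(\gamma Q,(1-1/\gamma)\delta)$, even when the load is alone on a bus with large damping.

**Remark 2.** The upper bound survives nonlinear branch flows as long as the angle differences stay within $\pi/2$, with a different network term. See Proposition 2 in the appendix.

## V. Case studies

We compute $\gamma$ and an optimal law for first-order devices. Let $\nu>0$, let $h_0,h_\infty\ge0$ be not both zero, and put

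$$h(s)=\frac{h_\infty s+h_0\nu}{s+\nu},\qquad Q(d)=\tfrac12\|v\|^2\quad\text{if }d=h(s)v\text{ with }v\in\mathcal H .$$

Assume $h_0h_\infty>0$ or $\delta>0$, so that $(Q,\delta)$ is as in C1. Define

$$g_0=\sqrt{h_0^2+\delta},\qquad g_\infty=\sqrt{h_\infty^2+\delta},\qquad \rho=\frac{h_0-h_\infty}{g_0+g_\infty},\qquad k=\frac{h_0g_\infty+h_\infty g_0}{g_0+g_\infty}.$$

**Proposition 1.** We have $\gamma(Q,\delta)=1/(1-\rho^2)$, and the filter $Y=k\,h(s)$ satisfies (12).

*Proof:* Since $k=h_\infty+\rho g_\infty=h_0-\rho g_0$,

$$k-h(-s)=-\rho\,\frac{g_\infty s+g_0\nu}{\nu-s}. \tag{17}$$

On the imaginary axis this has squared modulus $\rho^2(|h|^2+\delta)$. Extend $\lambda$ by zero to negative times, and let $w=h(-s)\lambda\in L^2(\mathbb R)$, where $h(-s)$ acts as a Fourier multiplier. Then

$$\|k\lambda-w\|_{L^2(\mathbb R)}^2=\rho^2\big(\|w\|_{L^2(\mathbb R)}^2+\delta\|\lambda\|^2\big). \tag{18}$$

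In the coordinate $v$, the response $A\lambda$ is the restriction of $w$ to $[0,\infty)$, and $Y\lambda$ is $k\lambda$. Removing negative times lowers the left side of (18) by $\int_{-\infty}^0w^2$ and the right side by only $\rho^2$ times this amount. Hence (14), and so (12), holds with the constant $1/(1-\rho^2)$. By Lemma 2, $\gamma\le1/(1-\rho^2)$.

For the reverse inequality take $\lambda\in\mathcal H_t$ with $\lambda(t+u)=e^{-g_0\nu u/g_\infty}$ for $u>0$. The numerator in (17) cancels the pole of $\lambda$, so $k\lambda-w$ vanishes after time $t$. The left side of (18) is then $\int_{-\infty}^tw^2$. In the coordinate $v$, the projection $\Pi_t$ is restriction to $[t,\infty)$. Also $\int_{-\infty}^0w^2\to0$ as $t\to\infty$. Therefore $\|(I-\Pi_t)A\lambda\|_{\mathcal Q}^2/\|\lambda\|_{\mathcal K}^2\to\rho^2$, which gives $1-1/\gamma\ge\rho^2$. ∎

Table I lists three instances. All states start from zero, and $0<a<\nu$.

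**Table I.** Optimal laws and competitive ratios.

| Device | $2\alpha\,Q(d)$ | Law $Y(s)$ | Ratio $\gamma$ |
|---|---|---|---|
| Storage, $\dot x=d$, $\delta>0$ | $\int(d^2+\nu^2x^2)$ | $\dfrac{\alpha}{2\gamma}\,\dfrac{s}{s+\nu}$ | $\dfrac{1+\sqrt{1+\alpha/\delta}}2$ |
| Unit with ramping cost, $\delta>0$ | $\int(d^2+\dot d^2/\nu^2)$ | $\dfrac{\alpha}{2\gamma}\,\dfrac{\nu}{s+\nu}$ | $\dfrac{1+\sqrt{1+\alpha/\delta}}2$ |
| Thermal load, $\dot x=-ax+d$, $\delta=0$ | $\int(d^2+(\nu^2-a^2)x^2)$ | $\dfrac{2\alpha a}{a+\nu}\,\dfrac{s+a}{s+\nu}$ | $\dfrac{(a+\nu)^2}{4a\nu}$ |

The first two laws are the familiar washout droop of a battery and first-order droop of a governor. With these gains they are optimal online algorithms in the sense of Corollary 1, and their ratio does not depend on the time constant. For example, any mixture of such devices with $\alpha_l\le24\,\delta_l$, together with any memoryless loads, has competitive ratio at most $3$. No centralized controller guarantees less for this class. An optimal ratio of the same algebraic form occurs in centralized smoothed online optimization [19].

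The thermal load is of type (a). Power limits and other instantaneous costs can be added to it through (15) without increasing the ratio.

## VI. Conclusion

For loads with quadratic memory on linearized lossless networks, local frequency attains, in the stiff limit, the best worst-case competitive ratio available to any causal controller. That ratio is the largest value of advance notice among the loads. For general convex disutilities, the load-by-load guarantees of centralized control carry over to frequency-based control up to an explicit network term.

Three questions remain open. The best derating of a battery with a hard energy limit is not known. Power limits are not covered by Theorem 1 for loads of type (b). Line capacities and losses are absent from the model.

## VII. Appendix

### A. Proof of Theorem 3, part 2)

We drop the index $l$. Let $K_n$ be controllers as in the hypothesis, for dampings $D_n\to\infty$. Given $\lambda\in\mathcal H$, let $\lambda_n$ be its image under the causal filter $1/(1+D_n^{-1/4}s)$. Then $\lambda_n(0)=0$, $\lambda_n\to\lambda$ in $\mathcal H$, and $\|\dot\lambda_n\|^2\le D_n^{1/2}\|\lambda\|^2$.

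Apply the disturbance $p=D_n\lambda_n$. Let $d_n=K_n(p)$, and let $\omega$ be the resulting frequency. Pairing the swing equation with $\lambda_n$ gives

$$D_n\|\lambda_n\|^2-\langle\lambda_n,d_n\rangle=\langle D_n\lambda_n-M\dot\lambda_n,\omega\rangle\le\frac{D_n}2\|\omega\|^2+\frac{D_n}2\|\lambda_n\|^2+\frac{M^2\|\dot\lambda_n\|^2}{2D_n},$$

where we used $\langle\lambda_n,\dot\lambda_n\rangle=0$. Hence

$$\mathrm{ALG}\ge J(d_n)-\langle\lambda_n,d_n\rangle+\frac{D_n}2\|\lambda_n\|^2-o(1).$$

For any fixed $d^\circ$, the hypothesis gives

$$\mathrm{ALG}\le\tilde J(d^\circ)+\frac{\|D_n\lambda_n-d^\circ\|^2}{2(D_n-\eta)}=\tilde J(d^\circ)-\langle\lambda,d^\circ\rangle+\frac\eta2\|\lambda\|^2+\frac{D_n}2\|\lambda_n\|^2+o(1).$$

Subtracting and then optimizing over $d^\circ$,

$$\liminf_n\big\{\langle\lambda_n,d_n\rangle-J(d_n)\big\}\ge\tilde J^*(\lambda)-\frac\eta2\|\lambda\|^2 .$$

By C0 the sequence $d_n$ is bounded. Fix one free ultrafilter on $\mathbb N$, the same for all $\lambda$, and let $Y(\lambda)$ be the weak limit of $d_n$ along it. Each map $\lambda\mapsto d_n$ is causal, so $Y$ is causal. Since $J$ is weakly lower semicontinuous and $\lambda_n\to\lambda$ in norm, $Y$ satisfies (7). ∎

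### B. Nonlinear branch flows

Replace the second equation of (1) by

$$P_e=b_e\big[\sin(\vartheta_e^0+\vartheta_e)-\sin\vartheta_e^0\big],\qquad \dot\vartheta=\omega^0C^T\omega,\qquad\vartheta(0)=0,$$

where $b_e>0$, $\omega^0$ is the nominal frequency, and $\vartheta^0_e$ is the nominal angle difference across line $e$.

**Proposition 2.** Assume C1 and use the laws of Theorem 1. Suppose that the closed-loop trajectory satisfies $|\vartheta_e^0+\vartheta_e(t)|\le\pi/2$ for all $e$ and $t$. Let a schedule satisfy $p=Sd^\circ+\hat d^\circ+CP^\circ$, where the flows $P_e^\circ\in\mathcal H$ are absolutely continuous with integrable derivatives. Then

$$\mathrm{ALG}(p)\le\gamma F(d^\circ,\hat d^\circ)+\frac\pi{\omega^0}\sum_e\int_0^\infty|\dot P_e^\circ|\,dt .$$

*Proof:* The sine is Lipschitz, so the closed loop has a unique solution as before. The potential energy $\frac1{\omega^0}\sum_e\int_0^{\vartheta_e}P_e$ is nonnegative in the stated range of angles. Hence part 1) of Lemma 1 holds along the trajectory, and the finite-energy argument of Section IV applies with $\tau=0$. Substituting for $p$ in that inequality gives

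$$\langle\omega,Sd-Sd^\circ\rangle\le\langle\omega,\hat d^\circ\rangle-\|\omega\|_D^2+\langle C^T\omega,P^\circ\rangle .$$

Using this in place of (10), we obtain $\mathrm{ALG}\le\gamma F+\langle C^T\omega,P^\circ\rangle$. Since $P^\circ(t)\to0$ as $t\to\infty$, the last term equals $-\frac1{\omega^0}\int_0^\infty\vartheta^T\dot P^\circ\,dt$. The bound $|\vartheta_e|\le\pi$ completes the proof. ∎
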